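\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\vio}[1]{\ensuremath{\widehat{#1}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\begin{center}
{\Large \textbf{$L_0$ and $L_1$ Isotonic Regression Using Cuts and One Sweep}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\bigskip

\noindent \textbf{Abstract:~}
Stout showed that, given a violator dag, an $L_0$ isotonic regression costs one flow computation, and an $L_1$ isotonic regression of data with $\ell$ values costs $O(\log \ell)$ of them.
His proof rests on minimum flows for weighted antichains and on a partitioning theorem.
We give a short proof of the same bounds which assumes neither.
It starts from the observation that if no pair of vertices is out of order in both of two functions, then an isotonic function lies between them.
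All of the optimization can therefore be done by ordinary minimum cuts derived from one violator dag, with the original order restored afterwards by a single sweep, the same for both metrics.
Correctness depends on no outside result other than the max-flow min-cut theorem.

\section{Introduction}

A bearing should wear more if it carries a heavier load, and also if it runs longer.
One may be sure of this without having any opinion on how a short run at heavy load compares with a long run at light load.
Measurements will contradict even this modest expectation here and there, and isotonic regression removes the contradictions as cheaply as possible.

Let $G=(V,E)$ be a connected dag with $n$ vertices and $m$ edges, and write $u \prec v$ if $u \neq v$ and $G$ has a path from $u$ to $v$.
A function $g$ on $V$ is \textit{isotonic} if $g(u) \leq g(v)$ whenever $u \prec v$.
For data $f$ and nonnegative weights $w$, the errors of $g$ are
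$$
\|g-f\|_0 = \sum_{v:\, g(v) \neq f(v)} w(v), \qquad\quad
\|g-f\|_1 = \sum_{v \in V} w(v)\,|g(v)-f(v)| ,
$$
and an \textit{$L_p$ isotonic regression} is an isotonic function with least error $\|g-f\|_p$.

Our subject is the main theorem of Stout~\cite{Stout}, restated below as Theorem~\ref{thm:main}.
Its $L_0$ part follows the established route~\cite{Feelders,Mohring,Rademaker}: find a heaviest antichain of a violator dag by minimizing a flow with lower bounds, then extend $f$ from the antichain.
Its $L_1$ part applies that algorithm to rounded data and recurses, citing a partitioning theorem from~\cite{Partition}.
There are also direct cut algorithms for $L_1$, such as that of Hochbaum and Queyranne~\cite{HQ}.
These run on $G$, which may have far more edges than a violator dag, and they do not cover $L_0$.

The simplification here comes from Lemma~\ref{lem:sweep}, which frees us from producing anything isotonic on $G$ until the last step.
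We have not seen it stated in this form, but its running maximum is familiar from $L_\infty$ regression~\cite{Ubhaya}, and it is known that the violating pairs determine the optimal error, via vertex covers for $L_0$~\cite{Fischer} and linear programming duality for $L_1$~\cite{AGPRY}.
The remaining tools are classical.
Each is credited, and proved, where it is used.

As in~\cite{Stout}, the subroutines are black boxes, assumed to take at least linear time.
$\mathcal{V}(G)$ is the time to build a violator dag, and $\mathcal{F}(n,m,U)$ is the time for a maximum flow with $O(n)$ vertices, $O(n+m)$ edges and integer capacities $O(U)$.
$\mathcal{F}_2(n,m,U)$ is the time of the flow computation for $\{0,1\}$-valued data, with weights at most $U$, on a dag of that size.
To obtain specific times we use two published bounds on $\mathcal{F}$, each holding with high probability:
$\tilde{O}((m+n^{1.5})\log U)$ for the BLLSSSW algorithm~\cite[Sec.~7.3]{BLLSSSW}, and $(n+m)^{1+o(1)}\log U$ for the CKLPPS algorithm~\cite[Cor.~1.2]{CKLPPS}.
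Here $U \geq 2$, and $\tilde{O}$ hides powers of $\log n$ and $\log\log U$.

Section~\ref{sec:background} supplies the two lemmas shared by both metrics.
Section~\ref{sec:L0} treats $L_0$ and states the theorem, Section~\ref{sec:partition} treats $L_1$, and Section~\ref{sec:final} compares the proof with the earlier one.

\section{Background} \label{sec:background}

Call $(u,v)$ a \textit{violating pair} if $u \prec v$ but $f(u) > f(v)$.
A \textit{violator dag} is a dag $\vio{G} = (\vio{V},\vio{E})$, $\vio{V} \supseteq V$, such that for distinct $u,v \in V$ it has a path from $u$ to $v$ exactly when $(u,v)$ is a violating pair.
It has $\vio{n}$ vertices and $\vio{m}$ edges.
The vertices outside $V$ are \textit{Steiner vertices}.
Keeping the violating pairs of the transitive closure gives a violator dag with $\vio{n}=n$ in $O(\min\{nm,n^\omega\})$ time, where $O(n^\omega)$ is the time for Boolean matrix multiplication~\cite{FischerMeyer}.

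Both algorithms have the same plan:
\begin{itemize}
\item Use minimum cuts to find a function which is good enough on the violating pairs, a \textit{draft}.
\item Sweep once through $G$ to turn the draft into a regression.
\end{itemize}

\subsection{Drafts}

A function $h$ on $V$ is an \textit{$L_p$ draft} if
\begin{itemize}
\item[(i)] $h(u) \leq h(v)$ for every violating pair $(u,v)$ of $f$, and
\item[(ii)] $\|h-f\|_p \leq \|g-f\|_p$ for every isotonic $g$.
\end{itemize}
A draft may well have violations of its own.

\begin{lemma} \label{lem:sweep}
If $h$ is an $L_p$ draft then
$$ f'(v) = \max_{u \preceq v}\, \min\{f(u),h(u)\} $$
is an $L_p$ isotonic regression of $f$.
\end{lemma}

\noindent\textit{Proof.}
The set over which the maximum is taken grows with $v$, so $f'$ is isotonic.
If $u \preceq v$ then, by (i), $f(u) \leq f(v)$ or $h(u) \leq h(v)$.
Either way $\min\{f(u),h(u)\} \leq \max\{f(v),h(v)\}$, and therefore
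$$ \min\{f(v),h(v)\} \;\leq\; f'(v) \;\leq\; \max\{f(v),h(v)\} .$$
So at each vertex the error of $f'$ is at most that of $h$, and (ii) applies.~$\Box$
\medskip

One pass through $G$ in topological order computes $f'$.
Following~\cite{Stout}, such linear-time passes over the input are left out of the time bounds.
Vertices isolated in $\vio{G}$ can be set aside, since a draft on the others remains a draft when extended by $f$.
Thus we assume $\vio{n} \leq 2\vio{m}$.

\subsection{Closed Sets}

A set of vertices of a dag is \textit{closed} if no edge leaves it.
Unions and intersections of closed sets are closed.
Given an integer \textit{profit} $c(x)$ at each vertex, a closed set $S$ is \textit{best} if it maximizes $c(S) = \sum_{x \in S} c(x)$ among closed sets.

\begin{lemma}[Picard~\cite{Picard}] \label{lem:cut}
A best closed set can be found with one maximum flow.
\end{lemma}

\noindent\textit{Proof.}
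Let $P$ be the sum of the positive profits.
Add a source $\sigma$ and a sink $\tau$, an edge $\sigma \to x$ of capacity $c(x)$ when $c(x)>0$, and an edge $x \to \tau$ of capacity $-c(x)$ when $c(x)<0$.
Give the dag's own edges infinite capacity, for which $P+1$ suffices.
The cut with source side $\{\sigma\} \cup S$ has capacity $P-c(S)$ if $S$ is closed, and more than $P$ otherwise.
Since $\emptyset$ is closed, the minimum cuts correspond to the best closed sets.
A search of the residual graph of a maximum flow finds one.~$\Box$
\medskip

In every use below $|c(x)| \leq U$ and $P \leq nU$.

\section{$L_0$ Isotonic Regression} \label{sec:L0}

For $L_0$ the size of a change is irrelevant, so a draft might as well send every changed value to an extreme.
Each vertex then has three options: go to the bottom, stay, or go to the top.
Figure~\ref{fig:L0} records the choice with two vertices, $v$ for ``not sent down'' and $v^+$ for ``sent up''.
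Doubling vertices is traditional in antichain algorithms~\cite{Fulkerson,Mohring}, and encoding an ordered choice by a chain of vertices is a standard device for cuts~\cite{Bach,Ishikawa}.

\begin{figure}[ht]
\begin{enumerate}
\item Form the dag with vertices $x$, $x^+$ and edge $x^+ \to x$ for each $x \in \vio{V}$, and edge $x \to z^+$ for each $(x,z) \in \vio{E}$.
\item Find a best closed set $S$, where $c(v) = w(v)$ and $c(v^+) = -w(v)$ for $v \in V$, and all other profits are 0.
\item Apply Lemma~\ref{lem:sweep} to
$$
h(v) = \left\{ \begin{array}{ll}
\min f & \mbox{if } v \notin S, \\
f(v)   & \mbox{if } v \in S \mbox{ and } v^+ \notin S, \\
\max f & \mbox{if } v^+ \in S .
\end{array} \right.
$$
\end{enumerate}
\caption{$L_0$ isotonic regression from one cut}
\label{fig:L0}
\hrulefill
\end{figure}

We check that $h$ is a draft.
For $u,v \in V$, the new dag has a path from $u$ to $v^+$ exactly when $(u,v)$ is a violating pair.
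For such a pair, then, $u \notin S$ or $v^+ \in S$, which gives (i).

A closed set containing $v^+$ contains $v$, so its profit is the weight of those $v \in V$ for which it contains $v$ but not $v^+$.
Let $g$ be isotonic, let $C=\{v \in V : g(v)=f(v)\}$, and let $R$ be the closed set consisting of $C$ and everything reachable from it.
There is no violating pair within $C$, so $v^+ \notin R$ for $v \in C$.
Hence $c(S) \geq c(R) \geq w(C)$, and
$$ \|h-f\|_0 \;\leq\; w(V) - c(S) \;\leq\; w(V) - w(C) \;=\; \|g-f\|_0 ,$$
which is (ii).
The dag has $2\vio{n}$ vertices and $\vio{n}+\vio{m}$ edges, so we have proved the first bound in the following.

\begin{theorem}[Stout~\cite{Stout}] \label{thm:main}
Let $f$ be a function on the vertices of a dag $G$, with integer weights in $[0,U]$.
\begin{itemize}
\item[a)] $L_0$ isotonic regression takes $O(\mathcal{V}(G) + \mathcal{F}(\vio{n},\vio{m},nU))$ time.
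In particular, with high probability it takes
$$\tilde{O}\left(\min\{nm,n^\omega\} + \vio{m}\log U\right)$$
time on an arbitrary dag, and, when a violator dag is supplied,
$$\tilde{O}\left(\min\{\vio{m}^{1+o(1)},\, \vio{m}+\vio{n}^{1.5}\}\log U\right).$$

\item[b)] If $f$ has $\ell$ distinct values, $L_1$ isotonic regression takes $O(\mathcal{V}(G) + \mathcal{F}_2(\vio{n},\vio{m},U)\log \ell)$ time.
In particular, with high probability it takes
$$\tilde{O}\left(\min\{nm,n^\omega\} + \vio{m}\log \ell \log U\right)$$
time on an arbitrary dag, and, when a violator dag is supplied,
$$\tilde{O}\left(\min\{\vio{m}^{1+o(1)},\, \vio{m}+\vio{n}^{1.5}\}\log \ell \log U\right).$$
\end{itemize}
\end{theorem}

For a supplied violator dag, the specific time in a) comes from using the faster of BLLSSSW and CKLPPS.
For an arbitrary dag, build $\vio{G}$ from the transitive closure and use BLLSSSW.
Its $n^{1.5}\log U$ term is absorbed by $\min\{nm,n^\omega\} = \Omega(n^2)$.
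(Should $\log U$ exceed $\sqrt{n}$, this step requires $\tilde{O}$ to hide a factor of $\log U$, just as it does in~\cite{Stout}.)
That completes a).
Part b), for which the values need not be integers, is proved next.

\section{Partitioning for $L_1$} \label{sec:partition}

For $L_1$ we find the rank of each draft value one bit at a time.
Halving the range with cuts is the method of~\cite{HQ,Partition} and, for total variation, of~\cite{ChambolleDarbon,Hochbaum}.
The exchange in~(\ref{eq:exchange}) is the usual one for parametric problems~\cite{Topkis}, and treating the error one level set at a time is also standard~\cite{BRY,JMZ}.
Lemma~\ref{lem:sweep} is what allows these ideas to be applied to $\vio{G}$ as it stands, Steiner vertices included.

Let $N = 2^{\lceil \lg \ell \rceil}$, and let $y_0 < \dots < y_N$ be the $\ell$ values of $f$ followed by arbitrary larger numbers.
For $0 \leq i \leq N$ let $c_i$ be 0 on Steiner vertices, and on $V$ let
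$$
c_i(v) = \left\{ \begin{array}{rl}
w(v) & \mbox{if } f(v) \geq y_i, \\
-w(v) & \mbox{otherwise.}
\end{array} \right.
$$
Thus $c_0 \geq c_1 \geq \dots \geq c_N$.
The algorithm is in Figure~\ref{fig:L1}.
We write $\{k \geq i\}$ for $\{x : k(x) \geq i\}$, and similarly for other functions.

\begin{figure}[ht]
\begin{enumerate}
\item Set $k(x) = 0$ for all $x \in \vio{V}$.
\item For $s = N/2,\, N/4,\, \ldots,\, 1$:
  \begin{enumerate}
  \item Using only the edges of $\vio{G}$ whose ends have equal $k$, find a best closed set $X$, where $x$ has profit $c_{k(x)+s}(x)$.
  \item Add $s$ to $k(x)$ for all $x \in X$.
  \end{enumerate}
\item Apply Lemma~\ref{lem:sweep} to $h(v) = y_{k(v)}$.
\end{enumerate}
\caption{$L_1$ isotonic regression from $\lceil \lg \ell \rceil$ cuts}
\label{fig:L1}
\hrulefill
\end{figure}

After the round with step $s$ every $k(x)$ is a multiple of $s$ less than $N$.
We claim that also
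\begin{center}
\textit{for every multiple $i$ of $s$ in $[0,N]$, $\{k \geq i\}$ is a best closed set of $\vio{G}$ for $c_i$.}
\end{center}
At the start this holds with $s=N$, since the two sets are $\vio{V}$ and $\emptyset$, and $c_0 \geq 0 \geq c_N$.

Suppose it holds for $2s$.
The round with step $s$ does not alter $\{k \geq i\}$ if $i$ is an even multiple of $s$, so let $i$ be an odd multiple.
Let $A = \{k \geq i+s\}$ and $B = \{k \geq i-s\}$, which are best for $c_{i+s}$ and $c_{i-s}$ respectively.
Before the round $B \setminus A$ is the set where $k = i-s$.
Step 2(a) disconnects it from the rest of the dag and gives it profits $c_i$, so $X$ meets it in a best closed set of the subgraph it induces.
The closed sets of this subgraph, with $A$ added, are precisely the closed sets of $\vio{G}$ between $A$ and $B$.
Hence the new $\{k \geq i\}$ is best for $c_i$ among those.

No other closed set $Y$ does better, for $A \cup (Y \cap B)$ is closed, lies between $A$ and $B$, and
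\begin{equation} \label{eq:exchange}
\begin{split}
c_i\big(A \cup (Y \cap B)\big) - c_i(Y)
 &= c_i(A \setminus Y) - c_i(Y \setminus B) \\
 &\geq c_{i+s}(A \setminus Y) - c_{i-s}(Y \setminus B) \;\geq\; 0 .
\end{split}
\end{equation}
The last step holds because $c_{i+s}(A) \geq c_{i+s}(A \cap Y)$ and $c_{i-s}(B) \geq c_{i-s}(B \cup Y)$.
This proves the claim.

At the end every $\{k \geq i\}$ is closed, so $k$ never decreases along a path of $\vio{G}$, and $h$ satisfies (i).
For (ii), note that any function $g$ on $V$ has
\begin{equation} \label{eq:levels}
\|g-f\|_1 = \int_{-\infty}^{\infty} w\big(\{g \geq t\} \,\triangle\, \{f \geq t\}\big)\, dt ,
\end{equation}
since $v$ is in the symmetric difference for an interval of length $|g(v)-f(v)|$.
For $t \in (y_{i-1},y_i]$ the integrand equals $w(\{f \geq y_i\}) - c_i(\{g \geq t\})$.
If $g$ is isotonic, then adding to $\{g \geq t\}$ everything reachable from it in $\vio{G}$ adds only Steiner vertices, and so gives a closed set of the same profit.
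By the claim,
$$ c_i(\{g \geq t\}) \;\leq\; c_i(\{k \geq i\}) \;=\; c_i(\{h \geq t\}) .$$
Thus on $(y_0,y_N]$ the integrand for $h$ is at most that for $g$, and elsewhere it is 0.
So $h$ is a draft.

Sorting the values takes $O(\vio{n}\log \ell)$ time with a balanced search tree.
Each of the $\lceil \lg \ell \rceil$ rounds applies Lemma~\ref{lem:cut} once to a subgraph of $\vio{G}$.
This is a $\{0,1\}$-valued regression with weights at most $U$: the data is 1 where the profit is positive, the weights are the absolute profits, and the regression is the indicator of $X$.
A round therefore costs $O(\mathcal{F}_2(\vio{n},\vio{m},U))$, and by Lemma~\ref{lem:cut} it can be done in $O(\mathcal{F}(\vio{n},\vio{m},nU))$ time.
The specific times follow as in a), with a union bound over the rounds.
This establishes b), and with it Theorem~\ref{thm:main}.~$\Box$

\section{Final Remarks} \label{sec:final}

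\begin{table}[ht]
\begin{center}
\begin{tabular}{|p{0.95in}|p{2.15in}|p{1.3in}|} \hline
task & proof in \cite{Stout} & here \\ \hline
optimize $L_0$ & weighted antichains, a feasible flow with lower bounds, its reduction to a minimum flow, and the cited min-flow max-cut argument & one closed set \\ \hline
binary $L_1$ & the entire $L_0$ algorithm & one closed set, no doubling \\ \hline
general $L_1$ & the cited partitioning theorem, and the fact that some optimum uses only data values & (\ref{eq:exchange}) and (\ref{eq:levels}) \\ \hline
subproblems & recursive, each with its own rounded data and violating pairs & one loop on one dag \\ \hline
return to $G$ & an extension rule, in every subproblem & Lemma~\ref{lem:sweep}, once \\ \hline
\end{tabular}
\end{center}
\caption{What the two proofs require}
\label{tab:compare}
\end{table}

The time bounds are those of~\cite{Stout}; Table~\ref{tab:compare} shows where the proof has become simpler.
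Since each round makes a single call to the flow algorithm, nothing has to be assumed about how its times add over subproblems.
Ties between cuts, zero weights and Steiner vertices require no separate cases.

Lemma~\ref{lem:sweep} also avoids a delicate point in extending $f$ from an antichain.
The rule in Figure~1 of~\cite{Stout} uses the largest retained predecessor if there is one, and otherwise the smallest retained successor.
Name four unweighted vertices by their values, with edges $4 \to 3$, $4 \to 1$ and $2 \to 1$.
From the maximum antichain $\{2,3\}$ that rule assigns 3 to vertex 4 and 2 to its successor, vertex 1, which is not isotonic.
The sweep takes values from one direction only, so this cannot occur.

Finally, the proof of Lemma~\ref{lem:sweep} uses only that moving a value toward the data never increases the error.
For any error measure with this property, including every $L_p$, an algorithm that respects just the violating pairs is one sweep away from an isotonic regression.

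\begin{thebibliography}{99}

\bibitem{AGPRY}
M.~Aliakbarpour, T.~Gouleakis, J.~Peebles, R.~Rubinfeld and A.~Yodpinyanee, ``Towards testing monotonicity of distributions over general posets'', arXiv:1907.03182 (2019).

\bibitem{Bach}
F.~Bach, ``Efficient algorithms for non-convex isotonic regression through submodular optimization'', arXiv:1707.09157 (2017).

\bibitem{BRY}
P.~Berman, S.~Raskhodnikova and G.~Yaroslavtsev, ``$L_p$-testing'', \textit{Proc.\ STOC} (2014).

\bibitem{BLLSSSW}
J.~van den Brand, Y.T.~Lee, Y.P.~Liu, T.~Saranurak, A.~Sidford, Z.~Song and D.~Wang, ``Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances'', \textit{Proc.\ STOC} (2021), arXiv:2101.05719.

\bibitem{ChambolleDarbon}
A.~Chambolle and J.~Darbon, ``On total variation minimization and surface evolution using parametric maximum flows'', \textit{Int.\ J.\ Computer Vision} 84 (2009).

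\bibitem{CKLPPS}
L.~Chen, R.~Kyng, Y.P.~Liu, R.~Peng, M.~Probst Gutenberg and S.~Sachdeva, ``Maximum flow and minimum-cost flow in almost-linear time'', \textit{Proc.\ FOCS} (2022), arXiv:2203.00671.

\bibitem{Feelders}
A.~Feelders, M.~Velikova and H.~Daniels, ``Two polynomial algorithms for relabeling non-monotone data'', technical report, Utrecht University (2006).

\bibitem{Fischer}
E.~Fischer, E.~Lehman, I.~Newman, S.~Raskhodnikova, R.~Rubinfeld and A.~Samorodnitsky, ``Monotonicity testing over general poset domains'', \textit{Proc.\ STOC} (2002).

\bibitem{FischerMeyer}
M.J.~Fischer and A.R.~Meyer, ``Boolean matrix multiplication and transitive closure'', \textit{Proc.\ Symp.\ Switching and Automata Theory} (1971).

\bibitem{Fulkerson}
D.R.~Fulkerson, ``Note on Dilworth's decomposition theorem for partially ordered sets'', \textit{Proc.\ Amer.\ Math.\ Soc.} 7 (1956).

\bibitem{Hochbaum}
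D.S.~Hochbaum, ``An efficient algorithm for image segmentation, Markov random fields and related problems'', \textit{J.\ ACM} 48 (2001).

\bibitem{HQ}
D.S.~Hochbaum and M.~Queyranne, ``Minimizing a convex cost closure set'', \textit{SIAM J.\ Discrete Math.} 16 (2003).

\bibitem{Ishikawa}
H.~Ishikawa, ``Exact optimization for Markov random fields with convex priors'', \textit{IEEE Trans.\ Pattern Anal.\ Mach.\ Intell.} 25 (2003).

\bibitem{JMZ}
A.I.~Jordan, A.~M\"uhlemann and J.F.~Ziegel, ``Optimal solutions to the isotonic regression problem'', arXiv:1904.04761 (2019).

\bibitem{Mohring}
R.H.~M\"ohring, ``Algorithmic aspects of comparability graphs and interval graphs'', in \textit{Graphs and Order}, Reidel (1985).

\bibitem{Picard}
J.-C.~Picard, ``Maximal closure of a graph and applications to combinatorial problems'', \textit{Management Science} 22 (1976).

\bibitem{Rademaker}
M.~Rademaker, B.~De Baets and H.~De Meyer, ``Optimal monotone relabelling of partially non-monotone ordinal data'', \textit{Optimization Methods and Software} 27 (2012).

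\bibitem{Partition}
Q.F.~Stout, ``Isotonic regression via partitioning'', \textit{Algorithmica} 66 (2013).

\bibitem{Stout}
Q.F.~Stout, ``$L_p$ isotonic regression algorithms using an $L_0$ approach'', arXiv:2107.00251 (2021).

\bibitem{Topkis}
D.M.~Topkis, ``Minimizing a submodular function on a lattice'', \textit{Operations Research} 26 (1978).

\bibitem{Ubhaya}
V.A.~Ubhaya, ``Isotone optimization, I'', \textit{J.\ Approximation Theory} 12 (1974).

\end{thebibliography}

\end{document}
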